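# Subtractive random forests with changing preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-choice subtractive random forest of Calvillo, Devroye and Lugosi, a user is shown $k\ge2$ topics copied from random moments of the past and picks the best. They left open the case of time-varying preferences. We treat preferences that do not react to the recommendations, with delays satisfying $\mathbb P(Z=j)\asymp j^{-1-\alpha}$. For a fixed finite catalogue, the system follows every user who changes favourite $o(N)$ times in $N$ steps if and only if $\alpha<1$, and we find the exact order of the worst-case expected number of mistakes. At every rate of change, the index $\alpha=1/(2k+1)$ gives the smallest worst-case long-run error rate among all delay laws, up to a constant factor. For an infinite pool whose preference values are redrawn independently every $w$ steps, the threshold is again $\alpha=1$. Below it, the expected number of topics in circulation stays at $w^{(1-\alpha)/(1+\alpha)+o(1)}$ at all late times, and the long-run mean preference value is $w^{-\min\{k\alpha,\,(1-\alpha)/(1+\alpha)\}+o(1)}$. The main tool is a bound for long-range oriented percolation on an arbitrary finite subset of the line.

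## 1 Introduction

A recommendation system that learns from its own history faces two demands. It should mostly show what the user likes now, and it should not lose the topics that the user will like later.

The subtractive random forest of Broutin, Devroye, Lugosi and Oliveira [3] is a minimal model of such a system: the topic offered at time $n$ is copied from a random earlier time. Calvillo, Devroye and Lugosi [5] let the user choose among two or more such offers. For a user with fixed tastes, they showed that the long-run behaviour depends on the tail of the delay, and their criteria favour moderate tails. They proposed time-varying preferences as an open direction.

We study this problem without altering the recommendation mechanism. There is reason to expect failure. Each period of stable taste drives out nearly all topics but one, and the initial pool is consulted less and less often. We show that power-law delays of index $\alpha<1$ nevertheless turn the history into a self-sustaining reservoir of topics, and we determine how well this reservoir works. The best index turns out to lie in the heavy-tailed regime.

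### 1.1 A recommendation model with changing preferences

Fix $k\ge2$. Let $Z_n^{(1)},\dots,Z_n^{(k)}$, $n\ge1$, be independent copies of a positive integer-valued random variable $Z$, and write
$$q_j=\mathbb P(Z=j),\qquad p_j=\mathbb P(Z\ge j),\qquad m_w=\sum_{j=1}^wp_j,\qquad \sigma_w=\sum_{j=1}^wp_j^k .$$

Each vertex $j\le0$ carries a topic $C_j$. These vertices form the *pool*. A vertex $n\ge1$ has edges to its $k$ *parents* $n-Z_n^{(i)}$, whose topics are recommended at time $n$. The user has a ranking of the topics, which may depend on $n$, and $C_n$ is the highest-ranked recommendation. Rankings are independent of the delays. We consider two configurations.

**(A) A finite catalogue with arbitrary preferences.** There are $K\ge2$ topics, and $C_j=j \bmod K$ for $j\le0$. The top-ranked topic at time $n$ is the *favourite* $f_n$. Time $n$ is a *mistake* if $C_n\ne f_n$. Let $\mathcal R(N,S)$ be the largest expected number of mistakes up to time $N$, over all sequences of rankings in which the favourite changes at most $S$ times. The order of the other topics may change at every step. The long-run error rate at one change per $w$ steps is
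$$\rho(w)=\limsup_{S\to\infty}\frac{\mathcal R(wS,S)}{wS}.$$

**(B) An infinite pool with redrawn preferences.** Here $C_j=j$ for $j\le0$. Time is divided into *epochs* of $w$ steps. At the start of each epoch, every topic receives a new independent value, uniform on $[0,1]$. Lower values are preferred. Let $V_n$ be the current value of $C_n$, and put
$$\overline V(w)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb EV_n .$$
Without redraws, this is configuration (iii) of [5].

In both $\rho$ and $\overline V$, time tends to infinity while $w$ is fixed. The probability that an edge reaches the pool therefore tends to zero.

### 1.2 Related work

The one-choice forest [3] is closely related to the urn of Hammond and Sheffield [9] and to the neutral seed bank model of Blath, González Casanova, Kurt and Spanò [1]. In those models, several types coexist in equilibrium when $\alpha<1/2$, but not when $\alpha>1/2$. The closest work to ours is [5]. It calls the tail *light* if $\mathbb EZ<\infty$, *heavy* if $\sum_jp_j^k=\infty$, and *moderate* otherwise.

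Ecologists know that a fluctuating environment and long-lived life stages can together preserve diversity. This is the storage effect, which goes back to Chesson and Warner [7]. Chacón et al. [6] study a related stabilizing effect of dormancy in cyclic competition. Our results can be read as a quantitative storage effect for a seed bank with one individual per generation. It holds throughout $\alpha<1$, including the range in which the neutral model loses its diversity.

Following a favourite that changes $S$ times is the tracking problem of Herbster and Warmuth [10]. Bousquet and Warmuth [2] give such algorithms a long memory by mixing in past weight vectors. Versions with pairwise comparisons appear in [12, 15]. Our lower bound hides a short change of preference at a random time, an idea used for bandits by Garivier and Moulines [8].

Newman and Schulman [14] proved that oriented percolation can occur on $\mathbb Z$ with edge probabilities of order $j^{-1-\alpha}$, $\alpha<1$. Marchetti, Sidoravicius and Vares [13] treated $\alpha=1$. We also use a multi-scale argument, but our vertex set is chosen by an adversary. This resembles the setting of oblivious reliable spanners [4], where the graph is designed for the purpose. The size $w^{(1+\alpha)/2}$ at which two sets at distance $w$ become likely to be joined is familiar from long-range percolation; see Hutchcroft [11].

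### 1.3 Results

We say that $Z$ has *Pareto tails of index $\alpha>0$* if $q_j\asymp j^{-1-\alpha}$ over all $j\ge1$. The positive constants $c$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $k$, on the law of $Z$ and, in (A), on $K$. They never depend on $N$, $S$ or $w$.

**Definition 1.** The system is *consistent* in configuration (A) if $\mathcal R(N,S_N)=o(N)$ whenever $S_N=o(N)$. It is consistent in configuration (B) if $\overline V(w)\to0$ as $w\to\infty$.

#### Light tails and the index one

**Theorem 2.** *If $Z$ has Pareto tails of index $\alpha\ge1$, then $\mathcal R(N,1)\gtrsim N$ for $N\ge3$, and $\overline V(w)\gtrsim1$. The system is consistent in neither configuration.*

*Proof of the first bound.* For any $v$, the probability that every $t>v$ has a parent in $[v,t)$ is
$$\prod_{j\ge2}(1-p_j^k)>0. \tag{1.1}$$
Let $n=\lfloor N/3\rfloor$. Let the favourite be topic $0$ up to time $2n$, and topic $1$ afterwards. If topic $0$ is not chosen in $[1,n]$, there are at least $n$ mistakes. Otherwise, apply (1.1) at the first time it is chosen. With probability at least $c$, it is then chosen throughout $[n,2n]$. With probability $(1-p_{n+1})^{kn}\ge c$, all delays in $(2n,3n]$ are at most $n$, and these $n$ times are then all mistakes. ∎

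The second bound is proved in Section 5.1.

#### Moderate and heavy tails

**Theorem 3.** *Let $Z$ have Pareto tails of index $\alpha\in(0,1)$. For $2\le S\le N$ and $w=\lfloor N/S\rfloor$,*
$$\mathcal R(N,S)\asymp S\Big(\sigma_w+\min\big\{N^\alpha,\;w^{(1+\alpha)/2}\big\}\Big).$$
*In particular, the system is consistent in configuration (A), and $\rho(w)\asymp w^{-\min\{k\alpha,\,(1-\alpha)/2\}}$.*

The term $\sigma_w$ counts the times at which all $k$ recommendations are out of date. The term $N^\alpha$ is the time needed to fetch a topic from the pool. For the last term, consider a topic that is wanted for $\ell$ steps, and again for $\ell$ steps a time $w$ later. About $\ell^2w^{-1-\alpha}$ edges join the two stretches, so the topic is likely to be passed on only if $\ell\gtrsim w^{(1+\alpha)/2}$.

The lower bound needs no assumption on the delays.

**Theorem 4.** *There is $c_k>0$, depending only on $k$, such that for every law of $Z$, every $K\ge2$ and all $2\le S\le N$, with $w=\lfloor N/S\rfloor$,*
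$$\mathcal R(N,S)\ge c_k\,S\Big(\sigma_w+\min\Big\{\frac N{m_N},\frac w{\sqrt{m_w}}\Big\}\Big).$$

**Corollary 5.** *Every delay law, even one chosen with knowledge of $w$, has $\rho(w)\ge c_kw^{-k/(2k+1)}$. A law with Pareto tails attains this order for all $w$ if and only if $\alpha=1/(2k+1)$.*

*Proof.* We always have $N/m_N\to\infty$. Theorem 4 and Jensen's inequality therefore give $\rho(w)\ge c_k\big((m_w/w)^k+m_w^{-1/2}\big)$. The first term is at least $w^{-k/(2k+1)}$ if $m_w\ge w^{2k/(2k+1)}$, and the second is otherwise. The last claim follows from Theorems 2 and 3. ∎

With two choices, the optimal index is $1/5$, and it gives $\mathcal R(N,S)\lesssim S^{2/5}N^{3/5}$.

In configuration (B) no topic is ever the favourite. The system can succeed only by keeping many topics alive at once.

**Theorem 6.** *Let $Z$ have Pareto tails of index $\alpha\in(0,1)$, and put $\beta=(1-\alpha)/(1+\alpha)$. For all large $w$,*
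$$\frac{\sigma_w}w+\frac{w^{-\beta}}{\log w}\ \lesssim\ \overline V(w)\ \lesssim\ \frac{\sigma_w}w+w^{-\beta}\log^2w .$$
*Moreover, in every sufficiently late epoch (depending on $w$), the number $\Lambda$ of distinct topics recommended satisfies*
$$\frac{w^\beta}{\log w}\lesssim\mathbb E\Lambda\lesssim w^\beta\log w .$$
*In particular, the system is consistent in configuration (B), and $\overline V(w)=w^{-\min\{k\alpha,\beta\}+o(1)}$.*

For $k=2$, the best Pareto index in (B) is $(\sqrt{17}-3)/4\approx0.28$.

### 1.4 Summary

For Pareto tails, the results are as follows.

| | $\alpha\ge1$ | $1/k<\alpha<1$ | $\alpha\le1/k$ |
|---|---|---|---|
| Consistent in (A) and (B) | no | yes | yes |
| Order of $\rho(w)$ | $1$ | $w^{-(1-\alpha)/2}$ | $w^{-\min\{k\alpha,(1-\alpha)/2\}}$ |
| Order of $\overline V(w)$ | $1$ | $w^{-\beta+o(1)}$ | $w^{-\min\{k\alpha,\beta\}+o(1)}$ |

Section 2 analyses one period of constant preferences, and Section 3 proves the percolation bound. Theorems 3 and 4 are proved in Section 4, and Theorem 6 in Section 5. Unless stated otherwise, $Z$ has Pareto tails of index $\alpha\in(0,1)$ from now on.

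## 2 Constant preferences

Call a $\{0,1\}$-valued sequence $(X_t)_{t\ge1}$, adapted to a filtration $(\mathcal F_t)$, a *sweep* if
$$\mathbb P(X_t=0\mid\mathcal F_{t-1})\le\Big(1-\sum_{s=1}^{t-1}q_{t-s}X_s\Big)^k\qquad\text{for all }t.$$
It has *field* $h$ if also $\mathbb P(X_t=1\mid\mathcal F_{t-1})\ge h$ for all $t$. The main example is the indicator that the favourite is chosen, during a stretch in which the favourite does not change. We extend finite sweeps by ones. A sweep restarted at a stopping time is again a sweep.

**Lemma 7.** *Let $(X_t)$ be a sweep.*

*(a) If $X_1=1$, then with conditional probability at least $c$ given $\mathcal F_1$, we have $X_1+\dots+X_t\ge t/2$ for all $t$.*

*(b) If the sweep has field $h>0$, then $\mathbb E\sum_{t=1}^w(1-X_t)\lesssim1/h+\sigma_w$.*

*Proof.* **Step 1: an exponential inequality.** Fix $a\ge1$. For $t>a$ and $r\ge1$, put
$$W_t=\sum_{a<s<t}q_{t-s}(1-X_s),\qquad y_t=p_t+\sum_{s=1}^aq_{t-s}(1-X_s),\qquad B_r=\sum_{t=a+1}^{a+r}(1-X_t).$$
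Then $y_t$ is $\mathcal F_a$-measurable, $W_t+y_t\le1$, and
$$\mathbb P(X_t=0\mid\mathcal F_{t-1})\le(W_t+y_t)^2\le W_t^2+2y_t .$$

Let $\xi_t=3(1-W_t)(1-X_t)-2W_tX_t$ and $\lambda=1/11$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for all $W\in[0,1]$ we have
$$W^2e^{3\lambda(1-W)}+(1-W^2)e^{-2\lambda W}\le1+\lambda W(1-W)\big[W-2+9\lambda W(1-W)+4\lambda W(1+W)\big]\le1 .$$
As $e^{3\lambda}-e^{-2\lambda}<1/2$, it follows that $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le1+y_t$.

With sums over $a<t\le a+r$,
$$\sum\xi_t=\sum(1-W_t)(1-X_t)+2\Big(B_r-\sum W_t\Big).$$
The last bracket is nonnegative. Each $W_t$ is a sum of at most $B_r$ of the $q_j$, so $1-W_t\gtrsim B_r^{-\alpha}$ when $B_r\ge1$. Hence $\lambda\sum\xi_t\ge c_1B_r^{1-\alpha}$ for some $c_1>0$. Using $e^{\lambda\xi_{a+1}}\le2$, we obtain
$$\mathbb E\big[\exp(c_1B_r^{1-\alpha})\mid\mathcal F_{a+1}\big]\le2\exp\Big(\sum_{t=a+1}^{a+r}y_t\Big). \tag{2.1}$$

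**Step 2: proof of (a).** Let $0<\delta\le1/4$ and $\varepsilon=\delta^{1/\alpha}$. Call $a$ *clean* if, for each $j\le a$, at most $\delta j$ of $X_{a-j+1},\dots,X_a$ vanish.

A zero at $a-j+1$ contributes $q_j+\dots+q_{j+r-1}\lesssim\min\{j^{-\alpha},rj^{-1-\alpha}\}$ to the sum in (2.1). This bound decreases in $j$. If $a$ is clean and $r\le\varepsilon a$, summation by parts therefore gives
$$\sum_{t=a+1}^{a+r}y_t\lesssim ra^{-\alpha}+\delta\sum_{j\ge1}\min\{j^{-\alpha},rj^{-1-\alpha}\}\lesssim\delta r^{1-\alpha},$$
with constants independent of $\delta$. Fix $\delta$ so small that this sum is at most $\frac12c_1(\delta r)^{1-\alpha}$.

Let $d_a=\min\{r\ge1:B_r\le\delta r\}$. By (2.1) and Markov's inequality, when $a$ is clean,
$$\mathbb P(d_a>r\mid\mathcal F_{a+1})\le2\exp(-cr^{1-\alpha})\qquad\text{for integers }1\le r\le\varepsilon a. \tag{2.2}$$
By the minimality of $d_a$, the time $a+d_a$ is again clean.

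Fix an integer $a_0\ge1/\varepsilon$ such that the bounds (2.2), taken at $r=\lfloor\varepsilon a\rfloor$, sum to at most $1/2$ over $a\ge a_0$. Starting from $X_1=1$, define an *attempt* as follows. It fails at the first zero among $X_1,\dots,X_{a_0}$, if there is one. Otherwise it passes through the clean times $a_{i+1}=a_i+d_{a_i}$, and it fails at time $a_i+\lfloor\varepsilon a_i\rfloor$ if $d_{a_i}>\lfloor\varepsilon a_i\rfloor$.

The failure time $\tau$ is a stopping time, and $\mathbb P(\tau=\infty\mid\mathcal F_1)\ge q_1^{a_0}/2$. If $\tau=\infty$ and $a_i<t\le a_{i+1}$, there are at most $(\delta+\varepsilon)a_i\le t/2$ zeros up to time $t$. This proves (a).

**Step 3: proof of (b).** Consider one attempt, and put $n=\min\{\tau,w\}$. Let $B$ be the number of zeros up to time $n$. Let $G$ be the number of $t\le n$ with $X_{t-1}=1$ and $X_t=0$.

The stretch $(a_i,a_{i+1}]$ contains zeros only if $X_{a_i+1}=0$, and $X_{a_i}=1$ because $a_i$ is clean. Thus (2.2) gives
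$$\mathbb EB\lesssim1+\mathbb EG. \tag{2.3}$$

Put $\widetilde W_t=\sum_{s=1}^{t-1}q_{t-s}(1-X_s)$, so that $\sum_{t\le n}\widetilde W_t\le B$. If $t$ is counted by $G$, then $\widetilde W_{t+1}(1-\widetilde W_{t+1})\ge q_1q_2$. Hence $\sum_{t\le n}\widetilde W_t^2\le B-q_1q_2(G-1)$. By (2.3),
$$\mathbb E\sum_{t\le n}\widetilde W_t^2\le(1-c)\,\mathbb EB+O(1).$$
On the other hand, for each $\eta>0$ there is $\kappa_\eta<\infty$ such that
$$\mathbb EB\le\mathbb E\sum_{t\le n}(p_t+\widetilde W_t)^k\le\kappa_\eta\sigma_w+(1+\eta)\,\mathbb E\sum_{t\le n}\widetilde W_t^2 .$$
Taking $\eta$ small and using $\sigma_w\ge1$, we get $\mathbb EB\lesssim\sigma_w$.

In a sweep with field $h$, start an attempt at the first one, and a new attempt at the first one after each failure. The $j$-th attempt is made with probability at most $(1-c)^{j-1}$. Given the past, the wait for it has mean at most $1/h$, and it contributes $O(\sigma_w)$ zeros up to time $w$ in expectation. Summing over $j$ proves (b). ∎

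## 3 Percolation on an arbitrary set

The next lemma is what makes our bounds uniform in time. Its points will represent the stretches during which a topic has a chance to be renewed. They may cluster or leave gaps at every scale.

**Lemma 8.** *Fix $\gamma\in(0,1)$ and $b\in(0,1]$. Let $x_1\le\dots\le x_n$ be deterministic points in an interval of length $L\ge1$. Let $A_1,\dots,A_n$ be indicators adapted to a filtration $(\mathcal G_i)$, with*
$$\mathbb P(A_i=1\mid\mathcal G_{i-1})\ge b\min\{1,y_i\},\qquad y_i=L^{-\gamma}+\sum_{j<i}\frac{A_j}{(1+x_i-x_j)^{1+\alpha}} .$$
*Call $i$ stranded if there is no $j<i$ with $A_j=1$ and $x_j\ge x_i-1$. The expected number of stranded indices is at most $\kappa L$, where $\kappa$ depends only on $\alpha$, $\gamma$ and $b$.*

*Proof.* **Step 1: a comparison model.** Make the following choices independently:

- each point is *open* with probability $b$;
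- each point is a *source* with probability $1-e^{-h}$;
- each pair $j<i$ is *linked* with probability $(1+x_i-x_j)^{-1-\alpha}$.

A point is *reached* if it is a source or is linked to an earlier active point. It is *active* if it is reached and open.

For $h=L^{-\gamma}$, a union bound and a sequential coupling let us assume that $A_i=1$ for every active $i$. It thus suffices to count stranded points in this model. In a unit interval, no point after the first active one is stranded. The expected number of reached stranded points there is therefore at most $1/b$.

Let $r(L,h)$ be the supremum of the expected number of unreached points, over all finite configurations in an interval of length $L$. It remains to show that $r(L,L^{-\gamma})=O(L)$. The function $r$ is nonincreasing in $h$. Considering only links to open sources, we find
$$r(L,h)\le\sum_{i\ge0}\big(1-b(1-e^{-h})(1+L)^{-1-\alpha}\big)^i<\infty. \tag{3.1}$$

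**Step 2: passing to a larger scale with fewer sources.** Let $M,J$ be positive integers, $0<\delta\le1$, and $u=\max\{L,r(L,Jh)\}$. We claim that
$$\frac{b\delta L}{4J}\ge Jh(1+ML)^{1+\alpha}\quad\Longrightarrow\quad r(ML,h)\le Mu\Big(1+\delta+\frac{12J}{b\delta M}\Big). \tag{3.2}$$

Split the interval into $M$ subintervals of length $L$. Put $a=\lceil(1+\delta)u\rceil\le3u$. Divide the points of each subinterval, from the left, into *pieces* of $a$ consecutive points and a remainder of at most $(1+\delta)u$ points.

Consider a piece by itself. With source parameter $Jh$, its expected number of reached points is at least $a-u\ge\delta a/2$. Its expected number of active points is then at least $b\delta a/2$. So, with probability at least $b\delta/4$, it has at least $b\delta a/4$ active points.

The sources with parameter $Jh$ are the union of $J$ independent source sets with parameter $h$. The active set is the union of the corresponding $J$ active sets. Hence, with parameter $h$, the piece by itself has at least $b\delta a/(4J)$ active points with probability at least $b\delta/(4J)$. Call this a *success*.

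Test the pieces from left to right until one succeeds or none is left. The tests are independent, so the tested pieces contain at most $4aJ/(b\delta)$ points in expectation.

After a success, the hypothesis of (3.2) shows that each later point is linked to an active point of the successful piece with probability at least $1-e^{-Jh}$. These events are independent, and no variable involving a later point has been examined. The later points of each subinterval therefore include at most $u$ unreached points in expectation.

Apart from tested pieces, each subinterval thus contributes either its remainder or at most $u$ in conditional expectation. The total is at most $M(1+\delta)u+12uJ/(b\delta)$, which proves (3.2).

**Step 3: iteration.** Fix $\nu$ with $\max\{\alpha,\gamma\}<\nu<1$. Put $L_j=2^{j^2}$ and $u_j=\max\{L_j,r(L_j,L_j^{-\nu})\}$. Apply (3.2) with
$$L=L_j,\qquad M=2^{2j+1},\qquad J=\lceil M^\nu\rceil,\qquad h=L_{j+1}^{-\nu},\qquad\delta=j^{-2}.$$
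Here $L_j^{-\nu}\le Jh\le2L_j^{-\nu}$. The hypothesis of (3.2) holds for large $j$, because $L_j^{\nu-\alpha}$ grows faster than any exponential in $j$. For such $j$,
$$\frac{u_{j+1}}{L_{j+1}}\le\frac{u_j}{L_j}\Big(1+j^{-2}+O\big(j^24^{-(1-\nu)j}\big)\Big).$$
With (3.1), this gives $u_j=O(L_j)$.

If $L_j\le L<L_{j+1}$ and $j$ is large, then $L^{-\gamma}\ge L_j^{-\nu}$. Splitting the interval gives $r(L,L^{-\gamma})\le\lceil L/L_j\rceil u_j=O(L)$. Bounded $L$ is covered by (3.1). ∎

## 4 A finite catalogue

### 4.1 The upper bound

*Proof of Theorem 3.* The lower bound follows from Theorem 4, since $m_w\asymp w^{1-\alpha}$.

For the upper bound, put $L=2S$, so that $N\le wL$. Partition $[1,N]$ into at most $4S$ *blocks*, each of length at most $w$ and with a constant favourite. Since $K$ is fixed, it suffices to count the mistakes in blocks whose favourite is a given topic $i$.

At any time up to $N$, an edge leads to a pool vertex of topic $i$ with probability at least $cN^{-\alpha}$. By Lemma 7(b), each block has $O(N^\alpha+\sigma_w)$ mistakes in expectation. It remains to prove the total bound $O(S(\ell+\sigma_w))$, where $\ell=\lceil w^{(1+\alpha)/2}\rceil$.

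Divide each block with favourite $i$, from the left, into *cells* of length $2\ell$ and a shorter remainder. Number all cells in order. Let $x_u\in[0,L]$ be the right endpoint of cell $u$ divided by $w$. Let $A_u=1$ if $i$ is chosen at least $\ell/2$ times in cell $u$.

Times in cells $v<u$ are at most $w(1+x_u-x_v)$ apart. At every time in cell $u$, the conditional probability of choosing $i$ is therefore at least
$$cN^{-\alpha}+c\,\ell w^{-1-\alpha}\sum_{v<u}\frac{A_v}{(1+x_u-x_v)^{1+\alpha}}\ \ge\ \frac{c\,y_u}\ell .$$
Here $y_u$ is as in Lemma 8 with $\gamma=\alpha$, and we used $\ell\ge w^\alpha$ and $\ell^2\ge w^{1+\alpha}$.

So $i$ is chosen in the first half of the cell with conditional probability at least $c\min\{1,y_u\}$. By Lemma 7(a), the same bound, with a smaller $c$, holds for the event $A_u=1$. Lemma 8 shows that the expected number of stranded cells is $O(S)$. Stranded cells and remainders thus contribute $O(S\ell)$ mistakes.

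Whether a cell is stranded is known before it begins. Consider the first cell of a block that is not stranded. There are at least $\ell/2$ earlier vertices of topic $i$ within distance $3w$ of every remaining time in the block. From this cell onwards, the indicators of $C_t=i$ form a sweep with field $c\ell w^{-1-\alpha}\ge c/\ell$. By Lemma 7(b), the rest of the block has $O(\ell+\sigma_w)$ mistakes in expectation. Summing over the blocks finishes the proof. ∎

### 4.2 A lower bound for every delay law

*Proof of Theorem 4.* Write $\mathcal R=\mathcal R(N,S)$. It also bounds the expected number of mistakes for random rankings that are independent of the delays and have at most $S$ changes of favourite.

**The first term.** Take $S$ consecutive intervals of length $w$, with independent uniform favourites. Consider the $t$-th time of an interval, and condition on everything before the interval. Let $z_i$ be the probability that an edge from this time leaves the interval and finds topic $i$. Then $\sum_iz_i=p_t$. By convexity, the probability of a mistake is at least
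$$\frac1K\sum_i(p_t-z_i)^k\ge(p_t/2)^k .$$
Hence $\mathcal R\ge2^{-k}S\sigma_w$.

**The second term.** Put
$$n=\lfloor S/2\rfloor,\qquad \ell=\big\lfloor c_0\min\{N/m_N,\ w/\sqrt{m_w}\}\big\rfloor,$$
where $c_0\le1/4$ will depend only on $k$. Note that $nw\ge N/6$. If $\ell=0$, the bound already proved suffices. Otherwise it is enough to show that $\mathcal R>n\ell/8$. Suppose that this fails.

Let $I_1,\dots,I_n$ be the first $n$ intervals of length $w$, and put $\phi_a(t)=\operatorname{dist}(t,\mathbb Z\setminus I_a)/w$. The set $\{\phi_a\ge1/4\}$ contains at least $w/2$ consecutive integers. Choose in it $d=\lfloor w/(2\ell)\rfloor\ge w/(4\ell)$ disjoint intervals of length $\ell$, called *slots*.

The user has a fixed ranking with topic $1$ last, except during *spells*, when topic $1$ is moved to the top. Independently for each $a$, with probability $1/2$ the interval $I_a$ has no spell. Call this event $E_a$. Otherwise $I_a$ has one spell, which fills a uniformly chosen slot. The favourite changes at most $2n\le S$ times.

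Let $X_t$ be the indicator of $C_t=1$, and let $Y_t=\sum_jq_jX_{t-j}$. Choosing topic $1$ outside a spell is a mistake, so
$$\sum_{t=1}^N\mathbb EX_t\le n\ell+\mathcal R\le2n\ell,\qquad\sum_a\sum_{t\in I_a}\mathbb E[X_t\mid E_a]\le2\mathcal R. \tag{4.1}$$

Call a time *contested* if some, but not all, of its recommendations are topic $1$. Given the past, this has probability at most $2kY_t(1-Y_t)\le2k(Y_t-Y_t^k)$. Outside spells, $X_t$ has conditional mean $Y_t^k$. Therefore
$$Q:=\sum_a\ \sum_{\text{slots }J\subset I_a}\mathbb P(J\text{ contains a contested time}\mid E_a)\le8k\sum_a\sum_t\phi_a(t)\,\mathbb E[Y_t-X_t\mid E_a].$$

To bound the right side, use the identity
$$\sum_t\phi_a(t)(Y_t-X_t)=\sum_{s\le N}X_s\sum_jq_j\big(\phi_a(s+j)-\phi_a(s)\big)$$
and the inequality $\mathbb E[X_s\mid E_a]\le2\mathbb EX_s$. For the terms with $s\le0$, we have $\sum_{s\le0}\mathbb P(1\le s+Z\le N)=m_N$. For $s\ge1$, we have $\sum_a|\phi_a(s+j)-\phi_a(s)|\le2\min\{1,j/w\}$, whose mean under $q$ is $2m_w/w$. With (4.1), this gives
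$$Q\le8k\Big(2m_N+\frac{8n\ell m_w}w\Big),\qquad\frac Qd\le32k\,(12c_0+8c_0^2)\,n\le\frac n4,$$
provided $c_0$ is small enough.

Now compare a run that has a spell in slot $J$ with the run in which this spell is removed and all else is unchanged. If the second run has no contested time in $J$, the two runs agree throughout $J$. The number of mistakes in $J$ in the first run is thus at least
$$\ell-\ell\,\mathbf 1\{J\text{ contains a contested time}\}-\sum_{t\in J}X_t,$$
evaluated in the second run. Each slot is used with probability $1/(2d)$. Summing over slots and using (4.1), we find
$$2\mathcal R\ge n\ell-\frac{\ell Q}d-\frac{2\mathcal R}d .$$
Hence $\mathcal R\ge3n\ell/16$, a contradiction. ∎

## 5 An infinite pool

### 5.1 The winner of an epoch

Fix an epoch. Call the vertices before it *old*, and let $\mathcal H$ be the history before it. Put $\mathcal L_s=\{C_s\}$ for old $s$. For $t$ in the epoch, let $\mathcal L_t$ be the union of the sets $\mathcal L_s$ over the parents $s$ of $t$.

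The union $\mathcal L$ of the sets $\mathcal L_t$ over the epoch is the set of topics recommended in it. Write $\Lambda_t=|\mathcal L_t|$ and $\Lambda=|\mathcal L|\le kw$. These sets are independent of the values drawn for the epoch, and $C_t$ is the topic of least value in $\mathcal L_t$. In particular,
$$\mathbb EV_t=\mathbb E\frac1{1+\Lambda_t}. \tag{5.1}$$

For a set $H$ of topics, define
$$\mu(H)=\sum_{t\text{ in the epoch}}\ \sum_{s\text{ old}}q_{t-s}\mathbf 1\{C_s\in H\},\qquad\theta_i=\min\{1,\mu(\{i\})\},\qquad\Theta(H)=\sum_{i\in H}\theta_i .$$
Write $\Theta$ for the sum over all topics. Note that $\Theta(H)\ge\min\{1,\mu(H)\}$.

A topic *wins* the epoch if it has the least value in $\mathcal L$ and is chosen at least $w/4$ times. An epoch has at most one winner.

**Lemma 9.** *For every topic $i$, we have $\mathbb P(i\text{ wins}\mid\mathcal H)\gtrsim\theta_i/(1+\Theta)$. Consequently, if $D$ is a positive integer and $H$ is an $\mathcal H$-measurable set of fewer than $D$ topics, then*
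$$\mathbb P(\text{a topic outside }H\text{ wins}\mid\mathcal H)\gtrsim\min\Big\{1,\frac{\Theta(H^c)}D\Big\}. \tag{5.2}$$

*Proof.* Condition on $\mathcal H$. Since $q_{j'}\lesssim q_j$ for $j'\ge j$, the first $\lceil w/2\rceil$ times of the epoch account for a fixed fraction of $\mu(\{i\})$. With probability at least $c\theta_i$, one of them has an old parent of topic $i$. From the first such time onwards, the indicators of $i\in\mathcal L_t$ form a sweep.

Let $G_i$ be the event that $i\in\mathcal L_t$ for at least $w/4$ times $t$ of the epoch. Lemma 7(a) gives $\mathbb P(G_i)\gtrsim\theta_i$.

A union bound gives $\mathbb P(i\in\mathcal L)\le k\theta_i$. For $i\ne j$, the events $i\notin\mathcal L$ and $j\notin\mathcal L$ are negatively correlated: apply $1-x-x'\le(1-x)(1-x')$ to each of the $kw$ independent edges. The same then holds for their complements. Thus $\mathbb E[\Lambda\mathbf 1_{G_i}]\le k^2\theta_i(1+\Theta)$. By the Cauchy–Schwarz inequality,
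$$\mathbb P(i\text{ wins})=\mathbb E\frac{\mathbf 1_{G_i}}\Lambda\ge\frac{\mathbb P(G_i)^2}{\mathbb E[\Lambda\mathbf 1_{G_i}]}\gtrsim\frac{\theta_i}{1+\Theta}.$$
Summing over $i\notin H$ and using $1+\Theta(H)\le D$ gives (5.2). ∎

*End of the proof of Theorem 2.* Let $\alpha\ge1$. Redefine $G_i$ as the event that $i\in\mathcal L_t$ from the $\lceil w/2\rceil$-th time of the epoch to its end. Using (1.1) in place of Lemma 7(a), we again have $\mathbb P(G_i\mid\mathcal H)\gtrsim\theta_i$.

Repeat the computation above and sum over $i$, noting that $\Theta\ge\min\{1,m_w\}=1$. With probability at least $c$, the last $\lceil w/2\rceil$ times of the epoch carry a single topic. Independently, with probability at least $c$, all delays of the next epoch are at most $\lceil w/2\rceil$. That epoch then has $\Lambda=1$, so (5.1) gives $\overline V(w)\gtrsim1$. ∎

### 5.2 Diversity is sustained

We return to $\alpha\in(0,1)$. Put $T=\lfloor w^\beta\rfloor$, so that $T^{1+\alpha}\le w^{1-\alpha}$. Group the epochs into *seasons* of $T$ epochs.

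Suppose a topic wins an epoch of season $u'$. In any later epoch of a season $u\ge u'$, each edge leads to one of the vertices of that win with probability at least
$$cw\big((1+u-u')Tw\big)^{-1-\alpha}\ge\frac cw(1+u-u')^{-1-\alpha}. \tag{5.3}$$
The win therefore adds at least $c(1+u-u')^{-1-\alpha}$ to the $\mu$-mass of that topic.

**Proposition 10.** *There is a constant $B\ge1$ such that the following holds with $D=\lfloor T/(B\log T)\rfloor$. For all large $w$ and all $u\ge u_0(w)$, season $u$ has at least $D$ distinct winners with probability at least $1-2/T$.*

The proof carries the diversity of the pool towards season $u$ through shorter and shorter windows. Once the window has length polynomial in $T$, we show that winners accumulate.

*Proof.* The constants $c$ and $\kappa$ below do not depend on $B$. Put
$$\eta=\frac{1-\alpha}4,\qquad\zeta=\alpha+2\eta=1-2\eta,\qquad L_0=\lceil T^{2/\eta}\rceil .$$
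The *$L$-window* consists of seasons $u-L+1,\dots,u$. Let $\mathcal D_L$ be the event that, for every epoch of this window and every set $H$ of fewer than $D$ topics, the vertices before the window contribute at least $L^{-\zeta}$ to $\mu(H^c)$. This event is determined before the window starts.

The pool contributes at least $c(uTw+D)^{-\alpha}$ to $\mu(H^c)$ in every epoch up to the end of season $u$. Since $\zeta>\alpha$, the event $\mathcal D_u$ holds surely once $u$ is large in terms of $w$.

**Step 1: shrinking the window.** We show that, if $L\ge L_0$ and $2L\le L'\le\min\{4L,u\}$, then
$$\mathbb P(\mathcal D_{L'}\setminus\mathcal D_L)\le\exp(-cL^\eta). \tag{5.4}$$
Work on $\mathcal D_{L'}$. The $L$ seasons just before the $L$-window contain at least $L^\eta/4$ disjoint *rounds*, each of $M=\lceil L^{1-\eta}\rceil$ consecutive seasons. Put $n_0=\lceil M/4\rceil$.

Let $H$ be a set of fewer than $D$ topics, known at the start of a round. We claim that, with conditional probability at least $1/2$, topics outside $H$ win at least $n_0$ epochs of the round.

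In each season of the round, take $g=\lfloor T/D\rfloor$ disjoint *groups* of $D$ consecutive epochs. Let $x_a$ be the season number of group $a$. Let $A_a=1$ if a topic outside $H$ wins an epoch of that group. Define $y_a$ as in Lemma 8, with length $M$ and $\gamma=1-\eta$.

We have $(4L)^{-\zeta}\ge M^{-(1-\eta)}/4$. So $\mathcal D_{L'}$ and (5.3) give $\mu(H^c)\ge cy_a$ in each epoch of group $a$. By (5.2), each of these $D$ epochs is won outside $H$ with conditional probability at least $c\min\{1,y_a\}/D$. Hence $A_a=1$ with conditional probability at least $c\min\{1,y_a\}$.

By Lemma 8 and Markov's inequality, with probability at least $1/2$, at most $2\kappa M$ of the $gM$ groups are stranded. For large $w$ we have $g\ge4\kappa$. Then at least $M/2$ seasons contain a group that is not stranded. Each such season, or its predecessor in the round, contains a win outside $H$. There are thus at least $M/4$ such wins, which proves the claim.

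Let $N_i$ count the wins of topic $i$ since the first round began, and put $\Psi=\sum_i\min\{N_i,n_0\}$. While $\Psi<Dn_0$, the set $H=\{i:N_i\ge n_0\}$ has fewer than $D$ elements, and we apply the claim to it.

A successful round either adds a topic to $H$ or raises $\Psi$ by at least $n_0$. So $2D$ successful rounds ensure $\Psi\ge Dn_0$. There are at least $L^\eta/4\ge T^2/4$ rounds. By a binomial tail bound, $\Psi$ reaches $Dn_0$ with probability at least $1-\exp(-cL^\eta)$.

If $\Psi\ge Dn_0$, then at least $n_0$ of these wins lie outside any given set of fewer than $D$ topics. By (5.3), they contribute at least
$$cn_0(2L)^{-1-\alpha}\gtrsim L^{-\alpha-\eta}$$
in each epoch of the $L$-window. For large $w$ this contribution exceeds $L^{-\zeta}$, which proves (5.4).

Apply (5.4) along the sequence $u,2^jL_0,\dots,2L_0,L_0$, where $2^{j+1}L_0\le u<2^{j+2}L_0$. For large $w$, we obtain
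$$\mathbb P(\mathcal D_{L_0})\ge1-1/T. \tag{5.5}$$

**Step 2: accumulating winners.** Work on $\mathcal D_{L_0}$. Let $d_j$ be the smaller of $D$ and the number of distinct winners in the $j$-th season of the $L_0$-window. Put $d_0=0$. During the $j$-th season, let $H$ be the set of its winners so far, and put $\Delta=(d_{j-1}-|H|)_+$.

If $\Delta>0$, at least $\Delta$ winners of the previous season lie outside $H$. Each has $\theta_i\ge c$ by (5.3). By (5.2), the next epoch lowers $\Delta$ by one with conditional probability at least $c\Delta/D$.

Call the season *bad* if $\Delta>0$ after $T-1$ epochs. This has conditional probability at most $D(1-c/D)^{T-1}\le T^{1-cB/2}$. Since $L_0$ is polynomial in $T$, we can fix $B$ so that the window contains a bad season with probability at most $1/(2T)$.

Call a season *lucky* if $|H|\ge D$ before its last epoch, or if its last epoch is won outside $H$. By $\mathcal D_{L_0}$ and (5.2), this has conditional probability at least $cL_0^{-\zeta}/T$. The number of lucky seasons thus dominates a binomial variable of mean $cL_0^{2\eta}/T\ge cT^3$. For large $w$, it is below $D$ with probability at most $1/(2T)$.

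A season that is not bad has $d_j\ge d_{j-1}$. If it is also lucky, then $d_j\ge\min\{D,d_{j-1}+1\}$. Hence $d_{L_0}=D$ with conditional probability at least $1-1/T$. Together with (5.5), this proves the proposition. ∎

*Proof of Theorem 6, first half.* Take an epoch in season $u+1$, where $u\ge u_0(w)$. Condition on a history in which season $u$ had at least $D$ distinct winners, and select $D$ of them. By (5.3), each edge of the epoch leads to an old vertex of each selected topic with probability at least $c/w$. Each selected topic is therefore recommended with probability at least $c$. With Proposition 10, this gives $\mathbb E\Lambda\gtrsim D\gtrsim w^\beta/\log w$.

Let $J_v$ be the number of selected topics whose new value is at most $v$. Given the values, the indicators of $V_t\le v$ form a sweep with field $cJ_v/w$. By Lemma 7(b), the expected number of times in the epoch with $V_t>v$ is
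$$O\Big(\frac w{1+J_v}+\sigma_w\Big).$$
This bound is trivial when $J_v=0$. Since $J_v$ is binomial with parameters $D$ and $v$, we have $\mathbb E(1+J_v)^{-1}\le\min\{1,1/(Dv)\}$. Integrating over $v$ and adding the exceptional event of Proposition 10 gives
$$\frac1w\sum_{t\text{ in the epoch}}\mathbb EV_t\lesssim\frac{\log D}D+\frac{\sigma_w}w+\frac1T\lesssim\frac{\sigma_w}w+w^{-\beta}\log^2w .$$
This holds in all sufficiently late epochs, so it bounds $\overline V(w)$. ∎

### 5.3 Diversity is limited

For the remaining bounds, we show that a few topics occupy most of each epoch.

**Lemma 11.** *Let $w\ge2$, and let $n_i$ be the number of times topic $i$ is chosen in a given epoch. Then $\mathbb E\sum_in_i^{1-\alpha}\lesssim w^{1-\alpha}\log w$.*

*Proof.* Number the times of the epoch $1,\dots,w$. Put $g_t=\mathbb E\log\Lambda_t$, so that $0\le g_t\le\log(kw)$, with $g_s=0$ for old $s$.

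If $s$ is a parent of $t$, then $\mathcal L_s\subset\mathcal L_t$. Given $\mathcal H$ and the delays, the probability that $C_t\ne C_s$ is $1-\Lambda_s/\Lambda_t\le\log\Lambda_t-\log\Lambda_s$. Thus
$$\sum_{t=1}^w\mathbb P\big(C_t\ne C_{t-Z_t^{(1)}}\big)\le\sum_{t=1}^w\Big(g_t-\sum_jq_jg_{t-j}\Big)=\sum_{t=1}^wg_t\,p_{w-t+1}\le m_w\log(kw).$$

Let $Z'$ be a further independent delay. The pair of topics at $t-Z_t^{(1)}$ and $t-Z'$ has the same law as the pair at $t-Z_t^{(1)}$ and $t-Z_t^{(2)}$. Two uses of the triangle inequality give
$$\mathbb P(C_t\ne C_{t-Z'})\le3\,\mathbb P\big(C_t\ne C_{t-Z_t^{(1)}}\big).$$

Now condition on the whole process, and suppose $C_t=i$. Fewer than $n_i$ values of $Z'$ lead to a vertex of the epoch with topic $i$. With probability at least $cn_i^{-\alpha}$, the vertex $t-Z'$ is therefore old or has another topic. Summing over $t$ gives
$$c\,\mathbb E\sum_in_i^{1-\alpha}\le m_w+3m_w\log(kw).$$
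Since $m_w\asymp w^{1-\alpha}$, the lemma follows. ∎

*Proof of Theorem 6, second half.* Take an epoch preceded by at least $T$ epochs. The expected number of its edges that lead to the $d$-th most recent old vertex is $O(\min\{d^{-\alpha},wd^{-1-\alpha}\})$.

Put $r=\lceil w^{1/(1+\alpha)}\rceil$. The expected number of edges with $d\le r$ or $d>Tw$ is
$$O\big(r^{1-\alpha}+w(Tw)^{-\alpha}\big)=O(w^\beta).$$

Every other old vertex lies $j$ epochs back for some $j\le T$. It is hit with probability $O(\lambda_j)$, where $\lambda_1=r^{-\alpha}$ and $\lambda_j=w^{-\alpha}j^{-1-\alpha}$ for $j\ge2$. Apply Lemma 11 to the epoch $j$ steps back. Since $\min\{1,x\}\le x^{1-\alpha}$, the expected number of distinct topics found at these vertices is at most a constant times
$$\mathbb E\sum_i\min\{1,\lambda_jn_i\}\lesssim(w\lambda_j)^{1-\alpha}\log w .$$
Moreover,
$$(w\lambda_1)^{1-\alpha}\le w^\beta,\qquad\sum_{j=2}^T(w\lambda_j)^{1-\alpha}=\sum_{j=2}^T(w^\beta/j)^{1-\alpha^2}\lesssim w^\beta .$$
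Hence $\mathbb E\Lambda\lesssim w^\beta\log w$. By (5.1) and Jensen's inequality, $\mathbb EV_t\gtrsim w^{-\beta}/\log w$ throughout the epoch.

Finally, all parents of the $t$-th time of an epoch are old with probability $p_t^k$. In that case $\Lambda_t\le k$, so (5.1) gives $\mathbb EV_t\ge p_t^k/(k+1)$. Averaging yields $\overline V(w)\gtrsim\sigma_w/w$, which completes the proof. ∎

## 6 Conclusion

With Pareto delays of index below one, resampling the user's own choices is enough to follow slowly changing preferences in both configurations. The system needs no change detection and no steady supply of fresh topics. For fixed tastes, the almost sure criteria of [5] favour moderate tails. For changing tastes, the best Pareto index is below $1/k$ in both (A) and (B).

### 6.1 Comparison with bandit algorithms

Algorithms designed for switching dueling bandits achieve regret of order $\sqrt{SN}$ for fixed $K$, up to logarithmic factors [15]. Their feedback and loss differ from ours, so the comparison is only indicative. The forest keeps no scores and knows neither $N$ nor $S$. With the index of Corollary 5, it makes $O(S^{k/(2k+1)}N^{(k+1)/(2k+1)})$ mistakes in expectation. Both exponents tend to $1/2$ as $k$ grows.

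### 6.2 Perspectives and open problems

Theorem 6 leaves logarithmic gaps. Its proof also uses that all values are redrawn together, and it would be interesting to let each value follow its own Markov process. We have not determined the dependence on $K$ in Theorem 3, nor characterized consistency beyond Pareto tails. Finally, our proofs require preferences that are independent of the delays. Users whose tastes respond to what they are shown remain to be studied.

## References

1. J. Blath, A. González Casanova, N. Kurt and D. Spanò. The ancestral process of long-range seed bank models. *J. Appl. Probab.* 50 (2013).
2. O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *J. Mach. Learn. Res.* 3 (2002).
3. N. Broutin, L. Devroye, G. Lugosi and R. I. Oliveira. Subtractive random forests. arXiv:2210.10544.
4. K. Buchin, S. Har-Peled and D. Oláh. Sometimes reliable spanners of almost linear size. arXiv:1912.01547.
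5. F. Calvillo, L. Devroye and G. Lugosi. Subtractive random forests with two choices. arXiv:2405.10455.
6. J. Chacón, A. González-Casanova, I. Nuñez, R. Peña-Miller, J. L. Pérez and J. Yang. Dormancy stabilizes non-transitive competitive dynamics. arXiv:2608.17179.
7. P. L. Chesson and R. R. Warner. Environmental variability promotes coexistence in lottery competitive systems. *Amer. Nat.* 117 (1981).
8. A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *Algorithmic Learning Theory* (2011).
9. A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157 (2013).
10. M. Herbster and M. K. Warmuth. Tracking the best expert. *Mach. Learn.* 32 (1998).
11. T. Hutchcroft. Sharp hierarchical upper bounds on the critical two-point function for long-range percolation on $\mathbb Z^d$. *J. Math. Phys.* 63 (2022).
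12. P. Kolpaczki, V. Bengs and E. Hüllermeier. Non-stationary dueling bandits. arXiv:2202.00935.
13. D. H. U. Marchetti, V. Sidoravicius and M. E. Vares. Oriented percolation in one-dimensional $1/|x-y|^2$ percolation models. arXiv:math/0506404.
14. C. M. Newman and L. S. Schulman. One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$. *Comm. Math. Phys.* 104 (1986).
15. A. Saha and S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. arXiv:2111.03917.
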